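\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title{Uniform Inference for a Multivariate Spatiotemporal ARCH Model without Stability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the $p$-variate spatiotemporal ARCH model of \cite{Otto22}, observed at $n$ locations and $T$ time points, without assuming that the process is stable. We first show that the quasi-maximum-likelihood (QML) estimator is consistent for arbitrary characteristic roots if both $n$ and $T$ diverge, and that it can be inconsistent if $n$ is fixed. We then construct a two-step estimator that is $\sqrt{nT}$-consistent and asymptotically normal, with no asymptotic bias and with feasible standard errors, whenever $nT\to\infty$ and $T\ge 4p+3$. The result is uniform over stable, unit and explosive roots of any multiplicity, and over all location-specific intercepts and initial values. It requires four moments of the log-squared errors and an identification condition. In the original setting with contiguity weights, this condition holds whenever the temporal coefficient matrix is nonsingular. For stable processes and large $T$, the estimator loses no first-order precision against the Gaussian likelihood. The main tool is a deterministic inequality: two parameter values whose residuals both look like white noise must be close, however fast the data grow.
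\end{abstract}

\noindent{\it Keywords:} Explosive roots, incidental parameters, log-ARCH model, multivariate spatiotemporal data, uniform inference

\section{Introduction}

Volatility that spreads over space is more persistent than its temporal coefficients suggest. In a spatiotemporal ARCH model, a shock is first amplified by the simultaneous interaction between neighbours and then passed on to the next period. Moderate spatial and temporal coefficients can therefore produce unit or explosive roots. Moreover, the number of roots grows with the number of locations, and they may lie on both sides of the unit circle and arbitrarily close to it. Thus, inference on the coefficients should not depend on knowing where the roots are.

In this paper, we provide such inference for the vec-spARCH model of \cite{Otto22}, a multivariate and dynamic version of the spatial volatility models of \cite{OSG18} and \cite{SM21}. The main theorem of \cite{Otto22} asserts the consistency of a Gaussian QML estimator. It assumes a stable process, bounded intercepts, a known variance of the log-squared errors and $T\to\infty$, and it gives neither a rate nor a limit distribution.

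After a log-squared transformation, the model is a spatial dynamic panel with fixed effects, for which more is known. For stable univariate panels, \cite{YJL08} derive the limit distribution of the QML estimator and remove its bias if $n/T^3\to0$. \cite{ODT22,ODT23} treat stable univariate spatiotemporal ARCH models by GMM and QML. Particular unstable configurations have been analysed one at a time: unit roots by \cite{YL10}, spatial cointegration by \cite{YJL12}, and explosive components that can be removed by a spatial difference by \cite{LY11}. For multivariate panels, \cite{YL19,YL21} cover stable and cointegrated systems. Methods for short panels are given by \cite{Yang18}, \cite{KP20} and \cite{BC26}. Without spatial interaction, there are procedures that remain valid across persistence regimes, such as those of \cite{HP10} and \cite{MP22} for a scalar root and of \cite{HD23} for cointegrated vector autoregressions. We know of no result for spatial dynamic panels, even univariate ones, that allows arbitrary roots as $T$ grows. One obstacle is that least squares can be inconsistent under repeated explosive roots (\citealt{PM13}).

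We strengthen the theorem of \cite{Otto22} in two ways. Theorem \ref{th:qml} keeps the QML estimator and shows that it is consistent for arbitrary roots if $n,T\to\infty$, and for all non-explosive roots if $n$ is bounded. The remaining case is a true exception (Proposition \ref{prop:fail}). Theorem \ref{th:main}, the main result, gives a single estimator that is $\sqrt{nT}$-consistent and asymptotically normal (1) uniformly over all root configurations in a compact parameter set, (2) for fixed $n$, for fixed $T\ge4p+3$ and for every joint growth rate, and (3) with no assumption on the intercepts or initial values. An identification condition is needed for both estimators. It is missing from the original theorem, and we show that some such condition is unavoidable.

Several ingredients are classical. The proof of Theorem \ref{th:qml} uses the log-determinant recursion of \cite{LW82}. The new estimator combines quadratic spatial moments (cf.\ \citealt{Lee07}), the minimisation of residual autocovariances (cf.\ \citealt{May07}), the determinant and adjugate filters behind the final equations of \cite{ZP74}, and a one-step update in the manner of Le Cam. Giving up superconsistency in return for a normal limit is also the approach of \cite{HP10}. The new elements are the pathwise inequality of Proposition \ref{prop:path} and a filter that makes the update asymptotically linear for all roots.

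Section \ref{sec:model} contains the model, the assumptions and the results, and Section \ref{sec:examples} applies them to some examples. Section \ref{sec:conclusion} summarises the findings and their limitations. All proofs are in the Appendix.

\section{Multivariate Spatiotemporal ARCH Model with Arbitrary Roots}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $^*$ for the conjugate transpose and $L$ for the lag operator. The symbol $\int$ denotes the average over the unit circle $|z|=1$. Further, $m=np$ and $N=nT$. The positive constants $c$ and $C$ do not depend on $n$ or $T$ and may change from line to line.

\subsection{Model specification}

Let $Y_t$, $t=0,\ldots,T$, be the $n\times p$ matrix of $p$ variables at $n$ locations, and let $X_t=\ln Y_t^{(2)}$ collect the logarithms of its squared entries. The vec-spARCH model is
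\[
Y_t=H_t^{1/2}\circ\Xi_t,\qquad \ln H_t=A+WX_t\Psi+X_{t-1}\Pi ,
\]
where the product $\circ$, the root and the logarithm act entrywise. Here, $W$ is a known $n\times n$ weight matrix, $A$ contains $np$ intercepts, and the $p\times p$ matrices $\Psi$ and $\Pi$ contain the spatial and temporal ARCH effects. With $U_t=\ln\Xi_t^{(2)}-E\ln\Xi_t^{(2)}$ and $\tilde A=A+E\ln\Xi_t^{(2)}$, we have
\[
X_t=\tilde A+WX_t\Psi+X_{t-1}\Pi+U_t .
\]

We write the covariance matrix of a row of $U_t$ as $\Gamma^{-2}$, with $\Gamma$ symmetric and positive definite. In \cite{Otto22}, $\Gamma=\sigma_u^{-1}I$ is known. If $\Gamma$ is known, the parameter $\theta\in\mathbb{R}^d$ consists of the entries of $\Psi$ and $\Pi$. Otherwise, the distinct entries of $\Gamma$ are appended. A subscript $0$ marks true values. Let
\[
S(\theta)=(\Gamma\otimes I)(I-\Psi'\otimes W),\qquad P(\theta)=\Gamma\Pi'\otimes I,\qquad K(\theta;z)=S(\theta)-zP(\theta).
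\]
With $x_t=\vc X_t$, $a=\vc(\tilde A\Gamma)$ and $\eta_t=\vc(U_t\Gamma_0)$, the data satisfy
\begin{equation}\label{eq:model}
K_0(L)x_t=a_0+\eta_t,\qquad t=1,\ldots,T.
\end{equation}
The \emph{roots} are the eigenvalues of $\Phi_0=S_0^{-1}P_0$. We call the process \emph{stable} if $\sum_{j\ge0}\|\Phi_0^j\|\le C$. Finally, $\eta=(\eta_1',\ldots,\eta_T')'$.

\subsection{Assumptions and parameter space}

Limits are taken along an arbitrary sequence of models in which $n$, $T$, $W$, $\theta_0$, $\tilde A_0$ and $Y_0$ may all vary. Only $p$, the parameter space, the standardised error distribution and the constants in the assumptions are fixed. Hence, the results are uniform in the varying quantities.

\begin{assumption}\label{ass:err}
The entries of $Y_0$ and $\Xi_t$ are almost surely nonzero. The rows of $U_t\Gamma_0$ are, across locations and time points, independent copies of a vector $\xi\in\mathbb{R}^p$ with $E\xi=0$, $E\xi\xi'=I$ and $E\|\xi\|^4<\infty$.
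\end{assumption}

Independence across space and time is the usual setting (\citealt{YJL08,YL17}). The $p$ errors at one location may be dependent.

\begin{assumption}\label{ass:par}
The parameter space $\Theta$ is compact, $\Gamma$ is positive definite on $\Theta$, and $\Theta$ contains a ball of fixed radius around $\theta_0$.
\end{assumption}

This assumption does not restrict the intercepts, and $\Pi$ may range over any bounded set.

\begin{assumption}\label{ass:W}
The absolute row and column sums of $W$ are bounded by $C$, and $\|S(\theta)^{-1}\|\le C$ for all $\theta\in\Theta$.
\end{assumption}

This is implied by Assumption 4 of \cite{Otto22} and concerns only the simultaneous part of the model. For the identification, let
\[
\Delta(\theta;z)=K(\theta;z)^*K(\theta;z)-K_0(z)^*K_0(z),\qquad \rho(\theta)^2=\frac1n\int\|\Delta(\theta;z)\|_F^2 .
\]
For a stable process, $K^*K$ is proportional to the inverse spectral density. Unlike the spectral density, it is bounded whatever the roots are.

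\begin{assumption}\label{ass:id}
There is a constant $\kappa>0$ such that $\rho(\theta)\ge\kappa\|\theta-\theta_0\|$ for all $\theta\in\Theta$.
\end{assumption}

The next result gives primitive conditions. We call an $n\times n$ matrix \emph{separated} from some other matrices if its Frobenius distance from their linear span is at least $c\sqrt n$.

\begin{proposition}\label{prop:id}
Let Assumptions \ref{ass:par} and \ref{ass:W} hold, with $\tr W=0$ and $\|W\|_F^2\ge cn$. Then Assumption \ref{ass:id} holds in each of the following cases:
\begin{itemize}
\item[(a)] $\Gamma$ is known and $\|\Pi_0^{-1}\|\le C$;
\item[(b)] $\Gamma$ is known and $W$ is separated from $W'$ and $W'W$;
\item[(c)] $\Gamma$ is unknown, $\|\Pi_0^{-1}\|+\|\Psi_0^{-1}\|\le C$, and $W'W$ is separated from $I$, $W$ and $W'$.
\end{itemize}
Conversely, suppose that $\Gamma$ is known, $\xi$ is Gaussian, and $x_0$ and $\tilde A_0$ are nonrandom. If $\rho(\theta)=0$, then $\theta$, with a suitable intercept, generates the same distribution of $(x_1,\ldots,x_T)$ as $\theta_0$.
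\end{proposition}

For instance, let $p=2$, $W=W'$, $\Gamma=\sigma_u^{-1}I$, $\tilde A_0=0$ and $\Pi_0=0$, and let $\Psi_0\neq0$ be skew-symmetric. Replacing $\Psi_0$ by $-\Psi_0$ leaves $K^*K$ unchanged, so the two values cannot be distinguished if $U_t$ is Gaussian. Thus, the identification statement of \cite{Otto22} needs an additional condition.

\begin{assumption}\label{ass:nT}
$T\ge4p+3$ and $nT\to\infty$.
\end{assumption}

Either of the two dimensions may stay fixed.

\subsection{Consistency of the QML estimator}

Up to a constant, the Gaussian log-likelihood is
\begin{equation}\label{eq:LL}
\ln\mathcal{L}(\theta,\tilde A)=T\ln|\det S(\theta)|-\frac12\sum_{t=1}^T\|K(\theta;L)x_t-a\|^2 .
\end{equation}
Let $(\hat\theta_Q,\hat A_Q)$ maximise it over $\Theta\times\mathcal{A}$. Here, $\mathcal{A}$ is any closed set containing $\tilde A_0$, possibly $\mathbb{R}^{n\times p}$.

\begin{theorem}\label{th:qml}
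Let Assumptions \ref{ass:err}--\ref{ass:W} hold and $T\to\infty$. Let $x_0$ and $\tilde A_0$ be nonrandom with $\|x_0\|+\|\tilde A_0\|_F\le C\sqrt n$. Then
\begin{equation}\label{eq:qmlrate}
\rho(\hat\theta_Q)^2=O_p\Big(\frac1{\sqrt N}+\frac{\ln T}{T}+\frac1N\ln\sum_{j=0}^T\|\Phi_0^j\|\Big),
\end{equation}
and the last term is always $O(1/n)$. Suppose also that, for every $\epsilon>0$, $\rho$ is bounded away from zero on $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\epsilon\}$. Then $\hat\theta_Q-\theta_0\pto0$ if
\begin{itemize}
\item[(a)] $n\to\infty$, whatever the roots are, or
\item[(b)] $n$ is bounded and no root lies outside the closed unit disc.
\end{itemize}
If the process is stable, then also $n^{-1}\|\hat A_Q-\tilde A_0\|_F^2\pto0$.
\end{theorem}

The separation condition is weaker than Assumption \ref{ass:id}. If $n$ is nondecreasing in $T$ and the process is stable, either (a) or (b) applies. Thus, Theorem \ref{th:qml} contains the consistency statement of \cite{Otto22} for identified parameters. The restriction on the roots in (b) cannot be dropped. The following example transfers the mechanism described by \cite{PM13} to the present model.

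\begin{proposition}\label{prop:fail}
Let Assumptions \ref{ass:err}--\ref{ass:W} hold with $n=2$, $p=3$, $W=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and known $\Gamma=\sigma_u^{-1}I$. Let $\Psi_0=0$, $\Pi_0=2I$, $\tilde A_0=0$ and $x_0=0$. Then Assumption \ref{ass:id} holds, but $\Pr(\|\hat\theta_Q-\theta_0\|\le\epsilon)\to0$ as $T\to\infty$ for some $\epsilon>0$.
\end{proposition}

For fixed $T$, the QML estimator is in general also inconsistent, because of the incidental intercepts (\citealt{Nickell81}). The estimator of the next section overcomes both problems.

\subsection{Asymptotic normality of a two-step estimator}

Consider the $p\times p$ polynomial matrix $k(\theta;w,z)=\Gamma(I-w\Psi'-z\Pi')$. Replacing each term $Mw^iz^j$ of a polynomial matrix by $(M\otimes W^i)z^j$ preserves sums and products, and it maps $k$ to $K$. Let $K^\sharp(\theta;z)$ and $D(\theta;z)$ be the images of the adjugate of $k$ and of $(\det k)I_p$. Their degrees in each of $W$ and $z$ are at most $p-1$ and $p$, respectively. We have $K^\sharp K=KK^\sharp=D$, and $D$ commutes with the image of every polynomial matrix.

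The differenced residuals are
\[
v_t(\theta)=K(\theta;L)(x_t-x_{t-1}),\qquad t=2,\ldots,T.
\]
By \eqref{eq:model}, $v_t(\theta_0)=\eta_t-\eta_{t-1}$. For $\theta\ne\theta_0$, the residuals may grow exponentially. Nevertheless, $D_0K=KK_0^\sharp K_0$ gives
\begin{equation}\label{eq:key}
D_0(L)\,v_t(\theta)=K(\theta;L)K_0^\sharp(L)\,v_t(\theta_0),\qquad t\ge p+2 .
\end{equation}
This identity involves only finitely many lags with bounded coefficients. Both steps of the estimator rest on it.

\paragraph{First step.} Let $\iota_{jl}$ be the $p\times p$ matrix with a one in position $(j,l)$ and zeros elsewhere. The \emph{test matrices} are
\[
Z=\iota_{jl}\otimes(W')^{i_1}W^{i_2}(W')^{i_3}W^{i_4},\qquad 1\le j,l\le p,\quad 0\le i_1,\ldots,i_4\le p .
\]
Put $\gamma_0=2$, $\gamma_{\pm1}=-1$ and $\gamma_h=0$ otherwise. Let $g(\theta)$ be the vector with entries
\[
\frac{1}{n(T-2p-2)}\sum_{t=2p+3}^T\big\{v_{t-h}(\theta)'Zv_{t-h'}(\theta)-\gamma_{h-h'}\tr Z\big\}
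\]
for all test matrices $Z$ and all $0\le h,h'\le2p+1$. Its length depends only on $p$. The preliminary estimator $\tilde\theta$ is a measurable minimiser of $\|g(\theta)\|$ over $\Theta$.

\begin{proposition}\label{prop:path}
Let Assumptions \ref{ass:par}--\ref{ass:id} hold and $T\ge2p+3$. There is a constant $C$ such that, for all vectors $x_0,\ldots,x_T\in\mathbb{R}^m$ and all $\theta\in\Theta$,
\[
\|\theta-\theta_0\|\le C\big(\|g(\theta)\|+\|g(\theta_0)\|\big).
\]
\end{proposition}

The inequality is deterministic. It replaces the uniform law of large numbers, which is not available for explosive data. To see the idea, take a scalar autoregression with coefficient $\pi$. Then \eqref{eq:key} reads $(1-\pi_0L)v_t(\pi)=(1-\pi L)v_t(\pi_0)$. If both residual series have sample autocovariances close to $\gamma_h$, a comparison of the two sides gives $|1-\pi z|^2\approx|1-\pi_0z|^2$, and so $\pi\approx\pi_0$.

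\paragraph{Second step.} We apply the determinant filter twice and stack the vectors
\[
q_t(\theta)=D(\theta;L)^2v_t(\theta),\qquad t=2p+2,\ldots,T,
\]
into $q(\theta)$. The square makes the contribution of the explosive components a second-order term in $\theta-\theta_0$. With $\partial_j=\partial/\partial\theta_j$, define
\[
f(z)=(1-z)D(z)^2,\qquad e_j(z)=(1-z)D(z)\,\partial_jK(z)\,K^\sharp(z),\qquad j=1,\ldots,d.
\]
These polynomials have degree at most $2p+1$. Let $F(\theta)$ be the matrix that maps a stacked sequence $(y_t)_{t=1}^T$ in $\mathbb{R}^m$ to $(f(L)y_t)_{t=2p+2}^T$, and define $E_j(\theta)$ in the same way from $e_j$. With $\lambda=N^{-1/10}$, let
\begin{gather*}
\Omega=FF',\qquad J_j=E_jF'+FE_j',\qquad G_j=(\Omega+\lambda I)^{-1}J_j(\Omega+\lambda I)^{-1},\\
M_j=F'G_jF,\qquad s_j=q'G_jq-\tr M_j,\qquad \cJ_{jl}=\tr(G_jJ_l).
\end{gather*}
All of these are functions of $\theta$. The two-step estimator is
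\[
\hat\theta=\tilde\theta-\cJ(\tilde\theta)^{-1}s(\tilde\theta).
\]

\paragraph{Standard errors.} Let $\alpha$ and $\beta$ index \emph{sites}, that is, pairs of a time point and a location. Then $q_\alpha$ and $\eta_\beta$ are $p$-vectors, and $M_{j,\beta\beta}$ is a $p\times p$ block. The block of $F$ that links two sites has the form $f_{\alpha\beta}I_p$ with a scalar $f_{\alpha\beta}$. For symmetric $p\times p$ matrices $B$ and $\bar B$, the fourth cumulant
\[
\cK(B,\bar B)=\Cov(\xi'B\xi,\xi'\bar B\xi)-2\tr(B\bar B)
\]
is estimated by
\[
\hat\cK(B,\bar B)=\frac{\sum_\alpha\big[(q_\alpha'Bq_\alpha)(q_\alpha'\bar Bq_\alpha)-(\sum_\beta f_{\alpha\beta}^2)^2\{\tr B\tr\bar B+2\tr(B\bar B)\}\big]}{\sum_{\alpha,\beta}f_{\alpha\beta}^4}.
\]
We set
\[
\hat V_{jl}=2\tr(M_jM_l)+\sum_\beta\hat\cK(M_{j,\beta\beta},M_{l,\beta\beta}),\qquad \hat\Sigma=\cJ^{-1}\hat V\cJ^{-1},
\]
with everything evaluated at $\tilde\theta$. The inverses and square roots used below exist with probability tending to one. For the normal limit, we need that
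\begin{equation}\label{eq:nondeg}
\Var(\xi'B\xi)>0\quad\text{for every symmetric }B\neq0 .
\end{equation}
This holds whenever $\xi$ has a density.

To compare $\hat\theta$ with the likelihood, let $R_j(z)=\partial_jK(\theta_0;z)K_0(z)^{-1}$. Let $\cR_j$ be the $mT\times mT$ lower block-triangular Toeplitz matrix of its Taylor coefficients, and put $\cR_j^s=\cR_j+\cR_j'$. Then
\[
u_j=\tr\cR_j-\eta'\cR_j\eta,\qquad \mathcal{I}_{jl}=\tfrac12\tr(\cR_j^s\cR_l^s)
\]
are the score and the Gaussian information of \eqref{eq:LL} in the ideal case where $x_0=0$ and the intercepts are known to be zero.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:err}--\ref{ass:nT} hold. The roots are unrestricted, and $\tilde A_0$ and $x_0$ are arbitrary and may depend on the errors.
\begin{itemize}
\item[(a)] Both $\tilde\theta-\theta_0$ and $\hat\theta-\theta_0$ are $O_p((nT)^{-1/2})$.
\item[(b)] Under \eqref{eq:nondeg}, $\|\hat\Sigma\|=O_p((nT)^{-1})$ and
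\[
\hat\Sigma^{-1/2}(\hat\theta-\theta_0)\dto\mathcal{N}(0,I_d).
\]
\item[(c)] If the process is stable and $T\to\infty$, then $\hat\theta-\theta_0=\mathcal{I}^{-1}u+o_p((nT)^{-1/2})$.
\item[(d)] Let $T\to\infty$ and $\|x_0\|+\|\tilde A_0\|_F=O_p(\sqrt n)$. Put $\tau=\min\{T,\lceil\sqrt{\ln N}\rceil\}$ and $\hat A=\tau^{-1}\sum_{t=1}^\tau(X_t-WX_t\hat\Psi-X_{t-1}\hat\Pi)$. Then $n^{-1}\|\hat A-\tilde A_0\|_F^2=O_p(1/\tau)$. For a stable process, this also holds with $\tau=T$.
\end{itemize}
\end{theorem}

By (b), the usual Wald ellipsoids have asymptotically correct coverage and diameter $O_p((nT)^{-1/2})$ in all regimes, so no stability pretest is needed. By (c), in the stable case $\hat\theta$ has the sandwich covariance of the QML estimator, but no incidental-parameter bias, however large $n$ is relative to $T$. Since $\|\mathcal{I}\|=O(nT)$ in the stable Gaussian submodel, the rate in (a) cannot be improved uniformly over parameter sets that contain stable processes.

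\section{Examples}\label{sec:examples}

Consider first Model A in the simulation study of \cite{Otto22}. There, $W$ is a row-standardised Queen's contiguity matrix, $\Psi_0$ is symmetric with eigenvalues $0.6$ and $0.4$, and $\Pi_0=\pi I$ with $\pi=0.3$. The largest root is $\pi/0.4$, so the process is explosive as soon as $\pi>0.4$. In that case, every eigenvalue of $W$ above $(1-\pi)/0.6$ produces an explosive root. The spatial difference $I-W$ removes only the roots that belong to the eigenvalue one. In contrast, Assumption \ref{ass:W} holds if $\|\Psi\|\le0.9$ on $\Theta$, and Proposition \ref{prop:id}(a) applies for every $\pi\neq0$. Proposition \ref{prop:id}(c) applies as well, because $W'W$ links second-order neighbours while $I$, $W$ and $W'$ do not. Thus, Theorem \ref{th:main} covers this design for every $\pi\ne0$, with known or unknown error covariance.

Second, in the example of Proposition \ref{prop:fail}, all six roots are equal to two and the QML estimator is inconsistent. The two-step estimator is $\sqrt T$-consistent and, under \eqref{eq:nondeg}, asymptotically normal.

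Third, let $\Psi_0=0$ and $\Pi_0=I$, so that the log-squared series are random walks with arbitrary drifts. For known $\Gamma$, Proposition \ref{prop:id}(a) applies. For unknown $\Gamma$, Assumption \ref{ass:id} fails, because $\rho$ is of order $(1-\pi)^2$ along the path $\Pi=\pi I$, $\Gamma=\pi^{-1/2}\Gamma_0$. At such points, our result relies on the known error variance of the original model.

\section{Summary and Conclusion}\label{sec:conclusion}

Stability is not needed to estimate the vec-spARCH model. The QML estimator is consistent for arbitrary roots when both dimensions of the panel grow. The two-step estimator attains the rate $\sqrt{nT}$ and a centred normal limit as soon as one of them grows. For stable processes with large $T$, it is as precise as the Gaussian likelihood to first order.

Some questions remain open. The bound $T\ge4p+3$ comes from the length of the filters, and we do not claim that it is minimal. The short-panel methods cited above need fewer periods, and they allow for regressors or common factors, which we have not included. At individual unstable parameter values, some directions can be estimated faster than at the uniform rate. Finally, our results are asymptotic. The first step minimises a polynomial built from many moments, and its numerical and finite-sample behaviour has yet to be studied.

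\section*{Appendix}
\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Write $[\,\cdot\,]$ for the value at $\theta$ minus the value at $\theta_0$, and $\rho=\rho(\theta)$. By Parseval's identity, $n\rho^2=\|[S'S+P'P]\|_F^2+2\|[S'P]\|_F^2$, where
\begin{align*}
S'P&=\Gamma^2\Pi'\otimes I-\Psi\Gamma^2\Pi'\otimes W',\qquad P'P=\Pi\Gamma^2\Pi'\otimes I,\\
S'S&=\Gamma^2\otimes I-\Gamma^2\Psi'\otimes W-\Psi\Gamma^2\otimes W'+\Psi\Gamma^2\Psi'\otimes W'W .
\end{align*}
The matrices $I$ and $W'$ are orthogonal in the trace inner product, and $\|W\|_F^2\ge cn$. Hence, $[\Gamma^2\Pi']$ and $[\Psi\Gamma^2\Pi']$ are $O(\rho)$. Since $[\Psi\Gamma^2\Pi']=\Psi[\Gamma^2\Pi']+[\Psi]\Gamma_0^2\Pi_0'$, we get $[\Psi]=O(\rho)$ whenever $\|\Pi_0^{-1}\|\le C$. If $\Gamma$ is known, we also get $[\Pi]=O(\rho)$. This proves (a).

In case (b), $[\Pi]=O(\rho)$ gives $\|[S'S]\|_F\le C\sqrt n\rho$. The $(j,l)$ block of $[S'S]$ is $-(\Gamma^2[\Psi]')_{jl}W$ plus a combination of $W'$ and $W'W$. Separation yields $[\Psi]=O(\rho)$.

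In case (c), the same argument for the coefficient of $W'W$ in $[S'S+P'P]$ gives $[\Psi\Gamma^2\Psi']=O(\rho)$. As $[\Psi]=O(\rho)$, it follows that $\Psi_0[\Gamma^2]\Psi_0'=O(\rho)$, and so $[\Gamma^2]=O(\rho)$. The square root is Lipschitz on compact sets of positive definite matrices. Thus, $[\Gamma]=O(\rho)$, and then $[\Pi]=O(\rho)$.

Finally, if $\Gamma$ is known and $\rho=0$, then $[\Pi]=0$, $[S'S]=0$ and $[S'P]=0$. The transition matrix $S^{-1}P=(S'S)^{-1}S'P$ and the innovation covariance $(S'S)^{-1}$ therefore agree at $\theta$ and $\theta_0$. The choice $a=SS_0^{-1}a_0$ matches the intercepts.
\end{proof}

The first lemma is a version of the central limit theorem of \cite{KP01} that needs only a bound on the spectral norm.

\begin{lemma}\label{lem:qf}
Let Assumption \ref{ass:err} hold, and let $M$ be a nonrandom symmetric $mT\times mT$ matrix. Then
\[
\Var(\eta'M\eta)=2\|M\|_F^2+\sum_\beta\cK(M_{\beta\beta},M_{\beta\beta})\le C\|M\|_F^2 .
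\]
Under \eqref{eq:nondeg}, this variance is at least $c\|M\|_F^2$. If, in addition, $N\to\infty$ and $\|M\|\ln N/\|M\|_F\to0$, then the standardised form is asymptotically standard normal.
\end{lemma}

By symmetrisation, $\eta'M\eta-\tr M=O_p(\|M\|_F)=O_p(\sqrt N\|M\|)$ for every nonrandom square matrix $M$.

\begin{proof}
By independence, the variance equals $2\sum_{\alpha\ne\beta}\|M_{\alpha\beta}\|_F^2+\sum_\beta\Var(\xi'M_{\beta\beta}\xi)$. This gives the formula and both bounds.

For the limit, scale $M$ so that $\|M\|_F=1$, and order the $N$ sites. Let $M_<$ be the strictly lower block-triangular part of $M$. Repeated halving of the index set writes $M_<$ as a sum of $\lceil\log_2N\rceil$ matrices, each made of submatrices of $M$ with disjoint rows and disjoint columns. Hence, $\|M_<\|\le\lceil\log_2N\rceil\|M\|\to0$.

Put $\zeta=M_<\eta$ and $\nu_\beta=\eta_\beta'M_{\beta\beta}\eta_\beta-\tr M_{\beta\beta}$. The centred form is the sum of the martingale differences $\nu_\beta+2\eta_\beta'\zeta_\beta$. Their conditional variances add up to
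\[
\sum_\beta E\nu_\beta^2+4b'\zeta+4\|\zeta\|^2,\qquad\text{where } b_\beta=E(\nu_\beta\eta_\beta)\text{ and }\|b\|\le C .
\]
We have $\Var(b'\zeta)\le C\|M_<\|^2$ and $\Var\|\zeta\|^2\le C\|M_<'M_<\|_F^2\le C\|M_<\|^2$. So this sum equals its mean, $\Var(\eta'M\eta)$, up to $o_p(1)$. Further,
\[
\sum_\beta E(\eta_\beta'\zeta_\beta)^4\le C\sum_\beta\Big(\sum_\alpha\|M_{\beta\alpha}\|_F^2\Big)^2\le C\|M\|^2\to0 .
\]
Also, $|\nu_\beta|\le\|M_{\beta\beta}\|(\|\eta_\beta\|^2+p)$, where $\sum_\beta\|M_{\beta\beta}\|^2\le1$, $\max_\beta\|M_{\beta\beta}\|\to0$ and $E\|\xi\|^4<\infty$. Thus, both parts satisfy Lindeberg's condition. The martingale central limit theorem (\citealt{HH80}, Corollary 3.1) completes the proof.
\end{proof}

\begin{lemma}\label{lem:sn}
Let Assumption \ref{ass:err} hold, $T\ge2$ and $T'\le T$. For $t\le T'$, let $z_t\in\mathbb{R}^m$ be a function of $\eta_1,\ldots,\eta_{t-1}$. Let $B_1,\ldots,B_r$ be nonrandom $m\times m$ matrices of bounded norm, with $r$ fixed, and let $\mathcal{B}=\{\sum_jb_jB_j:|b_j|\le C\}$. Then, simultaneously for all $B,\Lambda\in\mathcal{B}$ and $\mu\in\mathbb{R}^m$,
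\[
\sum_{t\le T'}\|B\eta_t+\Lambda z_t+\mu\|^2\ge T'\|B\|_F^2+\frac12\sum_{t\le T'}\|\Lambda z_t+\mu\|^2-\varrho ,
\]
where $\varrho=O_p\big(\sqrt N+n\ln T+E\ln(1+\sum_t\|z_t\|^2)\big)$.
\end{lemma}

\begin{proof}
Let $\Lambda=\sum_jb_jB_j$ and $\mu_t=\Lambda z_t+\mu$. Then $\mu_t=Z_t\bar b$ with
\[
Z_t=\big(B_1(z_t-z_1),\ldots,B_r(z_t-z_1),I_m\big),\qquad \bar b=(b_1,\ldots,b_r,\mu_1')'.
\]
Put $V_t=I+\sum_{i\le t}Z_i'Z_i$, $y_{jt}=\sum_{i\le t}Z_i'B_j\eta_i$ and $Q_{jt}=y_{jt}'V_t^{-1}y_{jt}$. The matrix $V_t$ is predictable and increasing. As in \cite{LW82},
\[
E(Q_{jt}\mid\eta_1,\ldots,\eta_{t-1})\le Q_{j,t-1}+C\tr\{V_t^{-1}(V_t-V_{t-1})\}\le Q_{j,t-1}+C\ln\frac{\det V_t}{\det V_{t-1}} .
\]
Summing over $t$ and using Hadamard's inequality gives
\[
EQ_{jT'}\le CE\ln\det V_{T'}\le Cn\ln T+CE\ln\Big(1+\sum_t\|z_t\|^2\Big).
\]
Since $\bar b'V_{T'}\bar b\le C+2\sum_t\|\mu_t\|^2$, the Cauchy--Schwarz inequality yields
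\[
2\Big|\sum_t\mu_t'B\eta_t\Big|\le C\sum_j(\bar b'V_{T'}\bar b)^{1/2}Q_{jT'}^{1/2}\le\frac12\sum_t\|\mu_t\|^2+C+C\sum_jQ_{jT'} .
\]
Lastly, Lemma \ref{lem:qf}, applied to the $r^2$ forms $\sum_t\eta_t'B_j'B_l\eta_t$, shows that $\sum_t\|B\eta_t\|^2=T'\|B\|_F^2+O_p(\sqrt N)$ uniformly on $\mathcal{B}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:qml}]
Let $B=SS_0^{-1}$ and $\Lambda=BP_0-P$. From $x_t=\Phi_0x_{t-1}+S_0^{-1}(a_0+\eta_t)$, we get
\[
K(L)x_t-a=B\eta_t+\mu_t,\qquad \mu_t=\Lambda x_{t-1}+Ba_0-a .
\]
Moreover, $\mu_{t+1}$ equals $\Lambda S_0^{-1}\eta_t+\Lambda\Phi_0x_{t-1}$ plus a vector that does not depend on $t$. For $\theta\in\Theta$, the matrices $B$, $\Lambda$, $\Lambda S_0^{-1}$ and $\Lambda\Phi_0$ lie in one class $\mathcal{B}$ as in Lemma \ref{lem:sn}. Iterating the recursion gives
\begin{equation}\label{eq:growth}
\|x_t\|\le\|\Phi_0^t\|\|x_0\|+C\sum_{j<t}\|\Phi_0^j\|(\|a_0\|+\|\eta_{t-j}\|).
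\end{equation}
By Jensen's inequality, $E\ln(1+\sum_t\|x_t\|^2)\le C\ln N+2\ln\sum_{j\le T}\|\Phi_0^j\|$.

Let $r_{nT}$ be the rate in \eqref{eq:qmlrate}. Two applications of Lemma \ref{lem:sn}, together with $\|\eta\|^2=mT+O_p(\sqrt N)$, give
\begin{align*}
2\ln\mathcal{L}(\theta_0,\tilde A_0)-2\ln\mathcal{L}(\theta,\tilde A)&\ge T\{\tr B'B-m-\ln\det B'B\}+\frac12\sum_t\|\mu_t\|^2-O_p(Nr_{nT}),\\
\sum_t\|\mu_t\|^2&\ge(T-1)\|\Lambda S_0^{-1}\|_F^2-O_p(Nr_{nT}),
\end{align*}
uniformly in $(\theta,\tilde A)$. The term in braces is at least $c\|B'B-I\|_F^2$, because $y-1-\ln y\ge c(y-1)^2$ on $(0,C]$. At the maximiser, the left side of the first line is not positive. There, we obtain
\[
\|B'B-I\|_F^2+\|\Lambda\|_F^2=O_p(nr_{nT}),\qquad \sum_t\|\mu_t\|^2=O_p(Nr_{nT}).
\]
Since $K(z)=BK_0(z)+z\Lambda$, we have $\|\Delta(z)\|_F\le C(\|B'B-I\|_F+\|\Lambda\|_F)$. This proves \eqref{eq:qmlrate}.

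As $\|\Phi_0\|\le C$, the last logarithm in \eqref{eq:qmlrate} is $O(T)$, which gives (a). In case (b), a Schur decomposition shows that $\|\Phi_0^j\|\le C(1+j)^m$, so the logarithm is $O(\ln T)$.

For a stable process, $r_{nT}\to0$, and $\bar x=T^{-1}\sum_tx_{t-1}$ has norm $O_p(\sqrt n)$ by \eqref{eq:growth}. At the maximiser,
\[
a-a_0=\Lambda\bar x+(B-I)a_0-T^{-1}\sum_t\mu_t ,\qquad \|\Lambda\|+\|B-I\|\le C\|\hat\theta_Q-\theta_0\| .
\]
Hence, $\|a-a_0\|=o_p(\sqrt n)$. Since $a=\vc(\tilde A\Gamma)$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Assumption \ref{ass:id} follows from Proposition \ref{prop:id}(a). After rescaling, we may take $\sigma_u=1$. Put $\bar U_t=\sum_{j\ge1}2^{-j}U_{t+j}$, so that $X_t=2^t\bar U_0-\bar U_t$. By the ergodic theorem, the time averages of $U_t'U_t$, $U_t'\bar U_{t-1}$ and $\bar U_t'\bar U_t$ converge to $2I$, $I$ and $\frac23I$.

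The $2\times3$ matrix $\bar U_0$ has a unit null vector $b$. Fix $\delta\in(0,1)$ below the radius in Assumption \ref{ass:par}. At $\Psi=0$, $\Pi=2I-\delta bb'$ and $\tilde A=0$, the residual is $U_t-\delta\bar U_{t-1}bb'$. At this point, $-2T^{-1}\ln\mathcal{L}$ converges to $6-2\delta+\frac23\delta^2<6-\delta$.

If $\|\theta-\theta_0\|\le\epsilon$, the residual has the form
\[
U_t+W\bar U_t\Psi+\bar U_{t-1}(\Pi-\Pi_0)+2^tB_1+B_2,
\]
where $B_1$ and $B_2$ do not depend on $t$. Project each of the six series onto the orthogonal complement of the sequences $(1)_{t\le T}$ and $(2^t)_{t\le T}$. This does not increase the sum of squares, and it removes the last two terms. It lowers $\sum_t\|U_t\|_F^2$ by a variable with mean $12$. Since $\ln|\det S|=O(\epsilon)$, we get $-2T^{-1}\ln\mathcal{L}\ge6-C\epsilon-o_p(1)$, uniformly over these $\theta$ and all $\tilde A$. It remains to choose $\epsilon<\delta/C$.
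\end{proof}

The filters $K$ and $D$ may be singular on the unit circle. If $W$ is not normal, they may even be badly conditioned on all of it. The next lemma shows that this is harmless, because only a small fraction of their singular values can be small. For a square matrix $B$ with singular values $\sigma_i(B)$, let $\chi(B)=\sum_i\ln^+\{1/\sigma_i(B)\}$. If $B$ is nonsingular of order $r$, then
\begin{equation}\label{eq:chi}
\chi(B^{-1})\le r\ln^+\|B\|,\qquad \chi(B)\le r\ln^+\|B\|-\ln|\det B| .
\end{equation}

\begin{lemma}\label{lem:cancel}
(i) For nonsingular $B_1$ and $B_2$, any matrix $Z$ of the same order and any $y>0$,
\[
\|B_1ZB_2\|_F^2\ge e^{-4y}\Big\{\|Z\|_F^2-\|Z\|^2\,\frac{\chi(B_1)+\chi(B_2)}{y}\Big\}.
\]
(ii) Let Assumptions \ref{ass:par} and \ref{ass:W} hold. Let $B_1(z)$ and $B_2(z)$ be products of a bounded number of factors $(1-z)I$, $K(\theta;z)^{\pm1}$, $D(\theta;z)$ or their adjoints, with any values $\theta\in\Theta$. If $\|Z(z)\|\le C\delta$ on the unit circle and $\int\|Z\|_F^2\ge\kappa^2n\delta^2$, then $\int\|B_1ZB_2\|_F^2\ge cn\delta^2$.
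\end{lemma}

\begin{proof}
(i) Let $Q_1$ and $Q_2$ be the spectral projections of $B_1^*B_1$ and $B_2B_2^*$ for the eigenvalues below $e^{-2y}$. The rank of $Q_i$ is at most $\chi(B_i)/y$. We have $\|B_1ZB_2\|_F^2\ge e^{-4y}\|(I-Q_1)Z(I-Q_2)\|_F^2$ and
\[
\|(I-Q_1)Z(I-Q_2)\|_F^2=\|Z\|_F^2-\|Q_1Z\|_F^2-\|(I-Q_1)ZQ_2\|_F^2 .
\]
Each of the last two terms is at most $\|Z\|^2$ times the rank of the corresponding $Q_i$.

(ii) The number $e^{\chi(B)}$ is the maximum over $j\ge0$ of the product of the $j$ largest singular values of $B^{-1}$. These products are submultiplicative, so $\chi(B\bar B)\le\chi(B)+\chi(\bar B)$. Also, $\chi(B^*)=\chi(B)$. Jensen's formula for the polynomial $\det K(z)$ gives
\[
\int\ln|\det K(z)|\ge\ln|\det S|\ge-Cn .
\]
Triangularising $W$ shows that $\det D(z)=\{\det K(z)\}^p$. Moreover, $\int\ln|1-z|=0$. By \eqref{eq:chi}, each factor satisfies $\int\chi\le Cn$, and hence so do $B_1$ and $B_2$. Now integrate (i), which applies at all but finitely many $z$, with a sufficiently large constant $y$.
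\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Write $\delta=\|\theta-\theta_0\|$ and $K=K(\theta;\cdot)$. On the unit circle, let
\[
\cE(z)=|1-z|^2\big\{KK_0^\sharp(KK_0^\sharp)^*-D_0D_0^*\big\}=\sum_{|h|\le p+1}\cE_hz^h,\qquad \cE_{-h}=\cE_h' .
\]
We bound $\int\|\cE\|_F^2$ from both sides.

First, put $R=KK_0^{-1}$. Then $KK_0^\sharp=D_0R$ and $RR^*-I=R(R^*R-I)R^{-1}$, where $R^*R-I=(K_0^*)^{-1}\Delta K_0^{-1}$. Therefore,
\[
\cE=|1-z|^2D_0KK_0^{-1}(K_0^*)^{-1}\,\Delta\,K^{-1}D_0^* .
\]
Since $\|\Delta(z)\|\le C\delta$, Assumption \ref{ass:id} and Lemma \ref{lem:cancel}(ii) give
\begin{equation}\label{eq:lower}
\sum_h\|\cE_h\|_F^2=\int\|\cE\|_F^2\ge cn\delta^2 .
\end{equation}

Second, let $(\varphi,\vartheta)$ be either $(D_0,\theta)$ or $(KK_0^\sharp,\theta_0)$. By \eqref{eq:key}, which holds for arbitrary data, both choices give the same sequence $y_t=\varphi(L)v_t(\vartheta)$, $t\ge p+2$. Write $\varphi(z)=\sum_{i=0}^p\varphi_iz^i$. Each $\varphi_i$ is a combination, with bounded coefficients, of the matrices $\iota_{jl}\otimes W^r$, $r\le p$. The coefficient of $z^h$ in $|1-z|^2\varphi\varphi^*$ is
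\[
c_h(\varphi)=\sum_{i,i'=0}^p\gamma_{h+i'-i}\,\varphi_i\varphi_{i'}' .
\]
Thus, $\cE_h=c_h(KK_0^\sharp)-c_h(D_0)$. Because $KK_0^\sharp-D_0=(K-K_0)K_0^\sharp$, the matrix $\cE_h$ is a combination of the matrices $\iota_{jl}\otimes W^r(W')^{r'}$, $r,r'\le p$, with coefficients bounded by $C\delta$. Consequently, $\varphi_i'\cE_h\varphi_{i'}$ is a combination of test matrices with coefficients bounded by $C\delta$.

For $0\le h\le p+1$ and $t\ge2p+3$, we have
\[
y_t'\cE_hy_{t-h}=\sum_{i,i'=0}^pv_{t-i}(\vartheta)'\,\varphi_i'\cE_h\varphi_{i'}\,v_{t-h-i'}(\vartheta),
\]
and all lags are at most $2p+1$. The definition of $g$ now gives
\[
\bigg|\frac{1}{n(T-2p-2)}\sum_{t=2p+3}^Ty_t'\cE_hy_{t-h}-\frac1n\tr\{\cE_h'c_h(\varphi)\}\bigg|\le C\delta\|g(\vartheta)\| .
\]
The first term is the same for both choices of $(\varphi,\vartheta)$. Subtracting, we obtain
\[
n^{-1}\|\cE_h\|_F^2\le C\delta\big(\|g(\theta)\|+\|g(\theta_0)\|\big).
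\]
Together with \eqref{eq:lower}, this proves the claim.
\end{proof}

For $b\in\mathbb{R}^d$, we write $J_b=\sum_jb_jJ_j(\theta_0)$, and we define $E_b$, $M_b$, $e_b$ and $R_b$ likewise.

\begin{lemma}\label{lem:info}
Under Assumptions \ref{ass:par}--\ref{ass:nT}, $\det\Omega_0\ge e^{-CN}$ and $\chi(\Omega_0)\le CN$. Moreover, for every unit vector $b$,
\[
cN\le\|M_b\|_F^2\le b'\cJ_0b .
\]
\end{lemma}

\begin{proof}
The last $T-2p-1$ block columns of $F_0$ form a square block-triangular matrix with diagonal blocks $D_0(0)^2$. Hence, $\det\Omega_0\ge|\det S_0|^{4p(T-2p-1)}\ge e^{-CN}$. As $\|\Omega_0\|\le C$, \eqref{eq:chi} gives $\chi(\Omega_0)\le CN$.

Let $\dot K$ and $\dot\Delta=K_0^*\dot K+\dot K^*K_0$ be the derivatives of $K$ and $\Delta$ at $\theta_0$ in the direction $b$. Taking $\theta=\theta_0+\epsilon b$ and $\epsilon\to0$ in Assumption \ref{ass:id} gives $\int\|\dot\Delta\|_F^2\ge\kappa^2n$. At $\theta_0$, we have $e_b=fR_b$, and so
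\[
e_bf^*+fe_b^*=f(K_0^*)^{-1}\dot\Delta K_0^{-1}f^* .
\]
By Lemma \ref{lem:cancel}(ii), the squared Frobenius norms of the coefficients of this trigonometric polynomial add up to at least $cn$. Its degree is at most $2p+1$, and its coefficient of $z^{t-t'}$ is the block of $J_b$ for the time points $t$ and $t'$. Each coefficient therefore appears in $J_b$ at least $T-4p-2\ge T/(4p+3)$ times. Thus, $\|J_b\|_F^2\ge cN$, while $\|J_b\|\le C$. Lemma \ref{lem:cancel}(i), with $B_1=B_2=\Omega_0^{1/2}$ and a large constant $y$, gives $\|\Omega_0^{1/2}J_b\Omega_0^{1/2}\|_F^2\ge cN$.

Let $\omega_i$ be the eigenvalues of $\Omega_0$, and let $\jmath_{il}$ be the entries of $J_b$ in a corresponding orthonormal eigenbasis. Then
\[
\|M_b\|_F^2=\sum_{i,l}\frac{\jmath_{il}^2\,\omega_i\omega_l}{(\omega_i+\lambda)^2(\omega_l+\lambda)^2},\qquad b'\cJ_0b=\sum_{i,l}\frac{\jmath_{il}^2}{(\omega_i+\lambda)(\omega_l+\lambda)} .
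\]
The first sum is at most the second. Since $\omega_i+\lambda\le C$, it is also at least $c\sum_{i,l}\jmath_{il}^2\omega_i\omega_l\ge cN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\delta=\tilde\theta-\theta_0$. A tilde on a function of $\theta$ denotes its value at $\tilde\theta$.

\medskip\noindent\emph{1. The preliminary estimator.} Since $v_t(\theta_0)=\eta_t-\eta_{t-1}$, each entry of $g(\theta_0)$ is a centred quadratic form in $\eta$ whose matrix has norm $O(1/N)$. By Lemma \ref{lem:qf}, $\|g(\tilde\theta)\|\le\|g(\theta_0)\|=O_p(N^{-1/2})$. Proposition \ref{prop:path} gives $\delta=O_p(N^{-1/2})$.

The entries of $g(\tilde\theta)$ with $Z=\iota_{jj}\otimes I$ and $h=h'$ show that $\sum_{t=2p+3}^T\|\tilde v_{t-h}\|^2=O_p(N)$ for $0\le h\le2p+1$. These windows cover $2,\ldots,T$. Hence,
\begin{equation}\label{eq:v}
\sum_{t=2}^T\|\tilde v_t\|^2=O_p(N).
\end{equation}

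\medskip\noindent\emph{2. The filtered residuals.} As $\tilde D$ and $D_0$ commute, $\tilde D^2=(2\tilde D-D_0)D_0+(\tilde D-D_0)^2$. By \eqref{eq:key}, for $t\ge2p+2$,
\[
\tilde q_t=(1-L)(2\tilde D-D_0)\tilde KK_0^\sharp\,\eta_t+(\tilde D-D_0)^2\,\tilde v_t ,
\]
with all polynomials evaluated at $L$. Inserting $\tilde KK_0^\sharp=D_0+(\tilde K-K_0)K_0^\sharp$ shows that the first filter equals $\tilde f+e_\delta$, up to a polynomial whose coefficients have norm $O(\|\delta\|^2)$. The coefficients of the second filter are of the same order. By \eqref{eq:v} and $\|\eta\|=O_p(\sqrt N)$,
\begin{equation}\label{eq:q}
\tilde q=\tilde F\eta+E_\delta\eta+r,\qquad \|E_\delta\eta\|=O_p(1),\qquad \|r\|=O_p(N^{-1/2}).
\end{equation}

\medskip\noindent\emph{3. Linearisation and part (a).} The matrices $F$ and $E_j$ are polynomials in $\theta$ whose coefficients have bounded absolute row and column sums. On the convex hull of $\Theta$, the derivatives of order $i=0,1,2$ of $G_j$ and $M_j$ therefore have norm $O(\lambda^{-2-i})$. In particular,
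\begin{equation}\label{eq:J}
\|\tilde\cJ-\cJ_0\|=O_p(\lambda^{-3}\sqrt N),\qquad \|\tilde M_j-M_j(\theta_0)\|_F=O_p(\lambda^{-3}).
\end{equation}
By \eqref{eq:q},
\[
s_j(\tilde\theta)=(\eta'\tilde M_j\eta-\tr\tilde M_j)+2\eta'\tilde F'\tilde G_jE_\delta\eta+O_p(\lambda^{-2}).
\]

In the first term, expand $\tilde M_j$ around $\theta_0$. The constant term gives $s_j(\theta_0)$, because $q(\theta_0)=F_0\eta$. The linear term is a sum of $d$ centred forms with nonrandom matrices, each multiplied by a coordinate of $\delta$. It is $O_p(\lambda^{-3})$ by Lemma \ref{lem:qf}. The remainder is at most $C\lambda^{-4}\|\delta\|^2(\|\eta\|^2+N)=O_p(\lambda^{-4})$.

In the second term, replacing $\tilde F'\tilde G_j$ by its value at $\theta_0$ causes an error of order $O_p(\lambda^{-3})$. Since $2\tr(F'G_jE_l)=\cJ_{jl}$, Lemma \ref{lem:qf} shows that the result is $(\cJ_0\delta)_j+O_p(\lambda^{-2})$.

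With $s_0=s(\theta_0)$ and \eqref{eq:J}, we arrive at $s(\tilde\theta)=s_0+\tilde\cJ\delta+O_p(\lambda^{-4})$. By Lemma \ref{lem:info} and \eqref{eq:J}, $\|\tilde\cJ^{-1}\|=O_p(1/N)$. As $\lambda^{-4}=N^{2/5}$,
\begin{equation}\label{eq:lin}
\hat\theta-\theta_0=-\tilde\cJ^{-1}\{s_0+o_p(\sqrt N)\}.
\end{equation}
Let $V_0=\Cov(s_0)$ and $\Sigma_0=\cJ_0^{-1}V_0\cJ_0^{-1}$. Lemmata \ref{lem:qf} and \ref{lem:info} give $b'V_0b\le Cb'\cJ_0b$ for all $b$, so $\|\Sigma_0\|\le C/N$. Since $\tilde\cJ^{-1}\cJ_0\pto I$, part (a) follows from \eqref{eq:lin}.

\medskip\noindent\emph{4. The cumulant estimator.} Let $q^0=F_0\eta$, so that $q^0_\alpha=\sum_\beta f_{\alpha\beta}\eta_\beta$ with $f_{\alpha\beta}$ taken at $\theta_0$. Fix $B$ and $\bar B$, and put $\phi(y)=(y'By)(y'\bar By)$. Cumulants of independent vectors add, so
\[
E\phi(q_\alpha^0)=\Big(\sum_\beta f_{\alpha\beta}^2\Big)^2\{\tr B\tr\bar B+2\tr(B\bar B)\}+\cK(B,\bar B)\sum_\beta f_{\alpha\beta}^4 .
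\]

We claim that $\sum_\alpha\{\phi(q^0_\alpha)-E\phi(q_\alpha^0)\}=o_p(N)$. Replace each $\eta_\beta$ by $\eta_\beta1\{\|\eta_\beta\|\le y\}$. By the bounded row sums of $F_0$ and the inequalities of Minkowski and H\"older, the sum changes in $L^1$ by at most $CN(E\|\xi\|^41\{\|\xi\|>y\})^{1/4}$. After the truncation, changing one $\eta_\beta$ changes the sum by at most $Cy^4$, because the column sums are bounded as well. By the Efron--Stein inequality, the truncated sum has variance at most $Cy^8N$. Letting first $N$ and then $y$ tend to infinity proves the claim.

By \eqref{eq:q}, $\|\tilde q-q^0\|=O_p(1)$, while $\sum_\alpha\|q_\alpha^0\|^4=O_p(N)$. H\"older's inequality gives $\sum_\alpha\{\phi(\tilde q_\alpha)-\phi(q_\alpha^0)\}=O_p(N^{3/4})$. The absolute row sums of $\tilde F-F_0$ are $O_p(N^{-1/2})$. So the sums over $f_{\alpha\beta}$ in $\hat\cK$ change by $O_p(\sqrt N)$ when $\tilde\theta$ is replaced by $\theta_0$.

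Finally, Lemma \ref{lem:info} and the inequality of arithmetic and geometric means give $p\sum f_{\alpha\beta}^2=\tr\Omega_0\ge cN$. As $\sum f_{\alpha\beta}^2\le(\sum|f_{\alpha\beta}|)^{2/3}(\sum f_{\alpha\beta}^4)^{1/3}$ and $\sum|f_{\alpha\beta}|\le CN$, we get $\sum f_{\alpha\beta}^4\ge cN$. Thus, $\hat\cK\pto\cK$.

\medskip\noindent\emph{5. Part (b).} Under \eqref{eq:nondeg}, $b'V_0b\ge c\|M_b\|_F^2\ge cN$ for all unit vectors $b$, while $\|M_b\|\le C\lambda^{-2}$. Lemma \ref{lem:qf} and the Cram\'er--Wold device give $V_0^{-1/2}s_0\dto\mathcal{N}(0,I)$.

By \eqref{eq:J}, $\|\sum_jb_j\tilde M_j-M_b\|_F=o_p(\|M_b\|_F)$ uniformly in $b$. Together with Step 4 and the variance formula of Lemma \ref{lem:qf}, this gives $b'(\hat V-V_0)b=o_p(\|M_b\|_F^2)$ uniformly in $b$. Hence, $V_0^{-1/2}\hat VV_0^{-1/2}\pto I$.

Let $\Upsilon=V_0^{-1/2}\tilde\cJ\cJ_0^{-1}V_0^{1/2}$. Then
\[
\|\Upsilon-I\|\le\|V_0^{-1/2}\|\,\|\tilde\cJ-\cJ_0\|\,\|\Sigma_0\|^{1/2}=O_p(\lambda^{-3}N^{-1/2})=o_p(1).
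\]
The nonrandom matrix $\mathcal{O}=\Sigma_0^{-1/2}\cJ_0^{-1}V_0^{1/2}$ is orthogonal, and $\Sigma_0^{-1/2}\tilde\cJ^{-1}V_0^{1/2}=\mathcal{O}\Upsilon^{-1}$. With \eqref{eq:lin}, it follows that
\[
\Sigma_0^{-1/2}(\hat\theta-\theta_0)\dto\mathcal{N}(0,I),\qquad \Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}\pto I .
\]
In particular, $\|\hat\Sigma\|=O_p(1/N)$. The matrix $B=\Sigma_0^{-1/2}\hat\Sigma^{1/2}$ has positive eigenvalues, and $BB'\pto I$. The only orthogonal matrix with nonnegative real eigenvalues is $I$. By compactness, $B\pto I$, which proves (b).

\medskip\noindent\emph{6. Part (c).} In this step, all matrices are taken at $\theta_0$. The identity $e_j=fR_j$ between power series gives $E_j=F\cR_j$. With $Q=F'(\Omega+\lambda I)^{-1}F$, it follows that
\[
J_j=F\cR_j^sF',\qquad M_j=Q\cR_j^sQ,\qquad \cJ_{jl}=\tr(M_j\cR_l^s).
\]
At most $2\chi(\Omega)/\ln(1/\lambda)$ of the eigenvalues $\omega_i$ of $\Omega$ lie below $\sqrt\lambda$. By Lemma \ref{lem:info} and $T\to\infty$,
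\[
\|I-Q\|_F^2=(2p+1)m+\sum_i\frac{\lambda^2}{(\omega_i+\lambda)^2}\le Cn+CN\lambda+\frac{CN}{\ln(1/\lambda)}=o(N).
\]
Stability and $K_0(z)^{-1}=\sum_iz^i\Phi_0^iS_0^{-1}$ imply $\|\cR_j\|\le C$. As $\|Q\|\le1$, we obtain $\|M_j-\cR_j^s\|_F=o(\sqrt N)$. Hence, $\cJ_0=2\mathcal{I}+o(N)$ and, by Lemma \ref{lem:qf}, $s_0=-2u+o_p(\sqrt N)$ with $u=O_p(\sqrt N)$. Now (c) follows from \eqref{eq:J}, \eqref{eq:lin} and Lemma \ref{lem:info}.

\medskip\noindent\emph{7. Part (d).} We have
\[
\|\hat A-\tilde A_0\|_F\le\Big\|\frac1\tau\sum_{t=1}^\tau U_t\Big\|_F+C\|\hat\theta-\theta_0\|\,\frac1\tau\sum_{t=0}^\tau\|x_t\| .
\]
The first term is $O_p(\sqrt{n/\tau})$. By \eqref{eq:growth}, the second term is $O_p(\sqrt n\,C^\tau N^{-1/2})$, which is of smaller order because $\tau\le1+\sqrt{\ln N}$. For a stable process and $\tau=T$, it is $O_p(\sqrt{n/N})$. This proves (d).
\end{proof}

\end{document}
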